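# Private Optimization by Steering Public Gradients: Dimension-Free Rates and a Sharp Threshold for Convex Data Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

Private optimizers that follow public gradients are usually analyzed under the assumption that public and private gradients agree throughout training. We ask what can be guaranteed without this assumption. Suppose that ordinary training on private data gives a model $\hat x$ of bounded norm and $\ell_2$-sensitivity $s$, and that we have gradient access to $k$ convex $G$-Lipschitz public losses. We give a polynomial-time $(\varepsilon,\delta)$-private algorithm that runs gradient descent on the public losses, using the private data only to choose which loss to step on and when to stop. With high probability, its output is as good as $\hat x$ on every public loss, up to $\tilde O(Gs/\varepsilon)$. This error is independent of the dimension and is worst-case optimal up to logarithms.

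If the public losses are also $\mu$-strongly convex and smooth with condition number $\kappa$, the output's squared distance to $\hat x$ is at most $(\kappa+1)^2/(4\kappa)$ times that of the best model trained on a public mixture, plus $\tilde O(Gs/(\mu\varepsilon))$. This factor is an exact computational threshold. Exhaustive search attains every factor above one. However, with $n$ private records, dimension $d\gg k+n^2$, and $\delta\ll 1/n$, any private algorithm that beats the threshold with additive error $o(1/k)$ needs $e^{\Omega(k)}$ public gradient queries. We also show that private loss values cannot efficiently replace the training run.

## 1 Introduction

Differentially private (DP) training has two familiar costs. Its error grows with the model dimension [1], and its standard algorithm clips a separate gradient for every example [2]. Gong and Li [3] address both with PAZO, a family of methods in which public gradients propose directions and private loss values weigh them. For example, PAZO-S repeatedly selects one of $k$ public gradients and steps along it.

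Their analysis assumes that the public and private gradients are within distance $\gamma$ at every iterate, and their bounds contain a term in $\gamma$ that more private data does not reduce. They leave other notions of similarity to future work. The issue matters when public data comes from many sources. Each source may be far from the private data, although training on the right mixture of them gives a good model. Choosing that mixture privately has recently been studied in its own right [4].

In this work, we study how well a private algorithm can use public gradients when nothing relates them to the private data. We keep the outer form of PAZO-S and change the selection rule. We train once on the private data with a stable method, such as regularized convex risk minimization, which needs no per-example clipping. We then release a few noisy copies of the resulting model. In high dimension these copies are useless as models, but they suffice to steer public gradient descent. Our contributions are the following.

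1. **Algorithm design.** We propose STEER, whose selection rule avoids overfitting the noise in the released copies. Its error depends only polylogarithmically on the number of adaptive selections.

2. **Utility guarantees.** For a private model of bounded norm and sensitivity, STEER matches that model on all $k$ convex Lipschitz public losses at once (Table 1). If the public losses are i.i.d. examples, the guarantee extends to most unseen examples. If they are smooth and strongly convex, STEER competes with the best public mixture within the Kantorovich constant $K=(\kappa+1)^2/(4\kappa)$.

3. **Lower bounds.** In high dimension, a factor below $K$ is statistically attainable but requires exponentially many public gradient queries. The additive error is worst-case optimal up to logarithms. Finally, an algorithm that sees the private loss only through its values needs $\Omega(d)$ such values or exponentially many queries in total, even if some public mixture is exactly optimal.

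**Table 1.** Bounds on $\max_i\,[h_i(x)-h_i(\hat x)]$ for convex $G$-Lipschitz public losses $h_i$ and a model $\hat x$ with norm at most $D$ and sensitivity $s$. Logarithms are omitted. The first three rows are what standard tools give.

| Method | Error |
|---|---|
| Add noise to $\hat x$ [5] | $\sqrt d\,Gs/\varepsilon$ |
| Add noise to the values $h_i(\hat x)$, then solve for $x$ | $\sqrt k\,Gs/\varepsilon$ |
| Privately select a loss at each step and compose, as in [6, 7] | $G\sqrt{Ds/\varepsilon}$ |
| STEER (Theorem 4.1) | $Gs/\varepsilon$ |

## 2 Related Work and Preliminaries

**Differential privacy.** Two datasets of $n$ records are neighbors if they differ in one record.

**Definition 2.1** (Differential privacy [8]). An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if, for every fixed choice of public data, all neighbors $S,S'$, and all events $O$,
$$\Pr(\mathcal A(S)\in O)\le e^\varepsilon\Pr(\mathcal A(S')\in O)+\delta .$$

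Throughout, $0<\varepsilon\le1$ and $0<\delta\le1/2$. We write $\mathcal X$ for the ball of radius $D$ about the origin of $\mathbb R^d$, and $\Pi_{\mathcal C}$ for Euclidean projection onto $\mathcal C$. The notation $\tilde O$ hides polylogarithmic factors, none of which involves $d$.

**Stable training.** A model $\hat x=\hat x(S)$ has *sensitivity* $s$ if $\|\hat x(S)-\hat x(S')\|\le s$ for all neighbors. The main example is
$$\hat x=\arg\min_{x\in\mathcal X}\ \frac1n\sum_{\xi\in S}f(x;\xi)+\frac\lambda2\|x\|^2, \tag{1}$$
where every $f(\cdot;\xi)$ is convex and $M$-Lipschitz. If $S$ is i.i.d. from $P$ and $F=\mathbb E_{\xi\sim P}f(\cdot;\xi)$, the standard stability analysis [9, Ch. 13] gives
$$s=\frac{2M}{\lambda n},\qquad \mathbb E F(\hat x)-\min_{\mathcal X}F\le\frac{2M^2}{\lambda n}+\frac{\lambda D^2}2 . \tag{2}$$

**Private learning with public data.** For identically distributed or mean-shifted data, lower bounds show that combining public and private samples can be no better than using one source alone [10, 11]. Positive results use more structure. Ullah et al. [10] obtain excess risk $\tilde O(1/\sqrt{n\varepsilon})$ for generalized linear models with unlabeled public data. Block et al. [12] assume a bounded density ratio and a class of bounded Gaussian complexity. Ghazi et al. [13] bound the empirical risk when some features of the private records are themselves public. Transferring a privately trained teacher to a public student goes back to PATE [14], and denoising a Gaussian release by projection is due to Nikolov et al. [15].

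**Adaptive queries.** Private multiplicative weights [6] and private linear programming [7] pay for each update by composition. Accuracy $G\alpha$ takes about $D^2/\alpha^2$ updates, which leads to the third row of Table 1. Our analysis combines the perceptron mistake bound with the description-length argument used for holdout reuse [16, 17]. Successive rounds of error correction appear in [18], and a related estimator, corrector, and learner design appears in robust streaming [19]. Our addition is a telescoping family of perceptrons whose mistake counts decrease geometrically.

## 3 STEER: Steering Public Gradient Descent

We are given a model $\hat x\in\mathcal X$ with sensitivity $s>0$, and public losses $h_1,\dots,h_k$ whose gradients have norm at most $G$ on $\mathcal X$. A public loss may represent a source, a mini-batch, or one example. The noise scale of a single Gaussian release is
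$$\nu=\frac{2s\sqrt{\log(1/\delta)}}{\varepsilon}.$$

### 3.1 Selecting Public Gradients with Noisy Models

Without privacy, we could step along $-\nabla h_i(x)$ whenever $\langle\nabla h_i(x),x-\hat x\rangle$ is large. Each such step moves $x$ toward $\hat x$. When none is left, convexity shows that $x$ is nearly as good as $\hat x$ on every $h_i$.

Replacing $\hat x$ by one noisy copy breaks this argument. After $N$ selections, the iterate can carry $N\log k$ nats of information about the noise. A gradient evaluated there may then be strongly correlated with the noise and stop the process too early.

We therefore release independent copies $y_0,\dots,y_J$ and write
$$y_J=y_0+(y_1-y_0)+\dots+(y_J-y_{J-1}).$$
One perceptron, called a *level*, tracks each summand, and the iterate is the sum of all levels. Lower levels have priority. We will show that the number of updates at or above level $j$ at least halves with each increase of $j$. The last level is then never updated, so the noise in $y_J$ does not influence the output.

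For a failure probability $\zeta\in(0,1]$, set
$$J=\Big\lceil\log_2\Big(1+\frac{D^2}{\nu^2}\Big)\Big\rceil,\quad \sigma=\nu\sqrt{J+1},\quad \ell=\log\frac{2k(J+2)}{\zeta},\quad \eta=\sigma\sqrt{32\ell}. \tag{3}$$
We handle the constraint as in [20]. Let $\mathbf n(z)=z/\|z\|$ outside $\mathcal X$ and $\mathbf n(z)=0$ on $\mathcal X$, and define
$$g_i(z)=\frac{\nabla h_i(\Pi_{\mathcal X}z)+G\,\mathbf n(z)}{2G},\qquad\text{so that }\|g_i(z)\|\le1. \tag{4}$$

> **Algorithm 1: STEER**
> 1. Release $y_j=\hat x+\sigma W_j$ for $j=0,\dots,J$, with independent $W_j\sim\mathcal N(0,I_d)$.
> 2. Set $a_0=y_0$, $a_j=y_j-y_{j-1}$ for $j\ge1$, and $z_0=\dots=z_J=0$.
> 3. Let $z=\sum_jz_j$ and compute $g_1(z),\dots,g_k(z)$.
> 4. Call $(j,i)$ *violated* if $\langle g_i(z),z_j-a_j\rangle>\eta$. If no pair is violated, return $x=\Pi_{\mathcal X}z$.
> 5. Take the violated pair with the smallest $j$, breaking ties by the smallest $i$. Set $z_j\leftarrow z_j-\eta g_i(z)$ and go to line 3.

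### 3.2 Searching over Public Mixtures

For comparison, we use an exhaustive method for $\mu$-strongly convex, $L$-smooth public losses with $\kappa=L/\mu$.

> **Algorithm 2: ENUM**, with an integer parameter $t\ge1$
> 1. For each $(i_1,\dots,i_t)\in[k]^t$, run $\lceil\kappa\log t\rceil$ gradient steps of size $1/L$ on $\frac1t\sum_jh_{i_j}$, starting from $0$.
> 2. Release $y=\hat x+\nu W$ with $W\sim\mathcal N(0,I_d)$, and return the model from line 1 that is nearest to $y$.

### 3.3 Privacy Guarantees

Adding $\mathcal N(0,\sigma^2I_d)$ to a vector of sensitivity $s$ is $s^2/(2\sigma^2)$-zCDP. These parameters add under composition, and $\rho$-zCDP implies $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP [21]. Both algorithms post-process Gaussian releases with total
$$\rho=\frac{s^2}{2\nu^2}=\frac{\varepsilon^2}{8\log(1/\delta)}.$$
Hence both are $(\varepsilon,\delta)$-DP, whatever the public losses are.

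## 4 Convergence Analysis

We use the following assumptions. None of them relates the public data to the private data.

**Assumption 1.** The model $\hat x$ always lies in $\mathcal X$ and has sensitivity $s$.

**Assumption 2.** Each $h_i$ is convex and $\|\nabla h_i\|\le G$ on $\mathcal X$. For nonsmooth losses, $\nabla$ denotes a fixed measurable choice of subgradient.

**Assumption 3.** Each $h_i$ is $\mu$-strongly convex and $L$-smooth on $\mathbb R^d$. For every $w$ in the simplex $\Delta_k$, the minimizer $x(w)$ of $h_w=\sum_iw_ih_i$ lies in $\mathcal X$.

**Theorem 4.1** (Convergence of STEER). *Let Assumptions 1 and 2 hold, and define*
$$T=\Big\lceil\frac{4D^2}{\eta^2}\Big\rceil,\qquad \beta=2G(J+2)\eta=O\Big(\frac{Gs}{\varepsilon}\,J^{3/2}\sqrt{\log\tfrac1\delta\,\log\tfrac{2kJ}{\zeta}}\Big).$$
*With probability at least $1-\zeta$, Algorithm 1 makes at most $T$ updates and its output satisfies*
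$$h_i(x)-h_i(\hat x)\le\langle\nabla h_i(x),x-\hat x\rangle\le\beta\qquad\text{for all }i\in[k]. \tag{5}$$

On this event, the algorithm uses at most $k(T+1)$ public gradients and $O(kTJd)$ further operations, where $T\le1+D^2/\nu^2$. Up to logarithms, $\beta$ is the error of privately releasing the single number $h_1(\hat x)$. The second inequality in (5) does not need convexity.

We next compare with the best model that public training can produce.

**Definition 4.1** (Mixture distance). Under Assumption 3, let $\Gamma=\min_{w\in\Delta_k}\|x(w)-\hat x\|$.

**Theorem 4.2** (Competing with the best mixture). *Let Assumptions 1–3 hold, and let $\kappa=L/\mu$. With probability at least $1-\zeta$, Algorithm 1 satisfies*
$$\|x-\hat x\|^2\le K\,\Gamma^2+\frac{2\beta}\mu,\qquad K=\frac{(\kappa+1)^2}{4\kappa}.$$
*On the same event, $\|x-\hat x\|^2\le\gamma^2/\mu^2+2\beta/\mu$, where $\gamma=\min_w\|\nabla h_w(\hat x)\|$.*

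When $\hat x$ is a stationary point of the private objective, this $\gamma$ is the gradient discrepancy of [3], measured at one point and for the best mixture. The algorithm needs to know neither $\gamma$ nor that mixture. Exhaustive search removes the factor $K$.

**Theorem 4.3** (Convergence of ENUM). *Let Assumptions 1–3 hold. With probability at least $1-\zeta$, Algorithm 2 satisfies*
$$\|x-\hat x\|\le\Gamma+\frac{2G}{\mu\sqrt t}+2\nu\sqrt{2t\log(k/\zeta)} .$$
*In particular, if $\nu\le G/\mu$ and $t=\lceil G/(\mu\nu)\rceil$, then $\|x-\hat x\|^2\le K'\Gamma^2+\tilde O(Gs/(\mu\varepsilon))$ for every fixed $K'>1$.*

Finally, when the public losses are individual examples, (5) generalizes to unseen ones.

**Theorem 4.4** (Unseen examples). *Let Assumption 1 hold. Let every $f(\cdot;\xi)$ be convex with gradient norm at most $M$ on $\mathcal X$. Run Algorithm 1 with $G=M$ and $h_i=f(\cdot;\xi_i')$, where $\xi_1',\dots,\xi_k'$ are i.i.d. from $Q$ and independent of the private data. With probability at least $1-2\zeta$,*
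$$\Pr_{\xi\sim Q}\big[f(x;\xi)>f(\hat x;\xi)+\beta\big]\le\phi:=\frac{2\big(T\log(k+1)+\log(1/\zeta)\big)}k . \tag{6}$$
*Suppose also that the private records are i.i.d. from a distribution $P\le\Lambda Q$ and that $n\varepsilon\ge1$. Take $\hat x$ from (1) with $\lambda=M/(D\sqrt{n\varepsilon})$, and take $\zeta=1/n$. Then*
$$\mathbb EF(x)-\min_{\mathcal X}F=\tilde O\Big(MD\Big(\frac1{\sqrt{n\varepsilon}}+\frac{\Lambda n\varepsilon}k\Big)\Big).$$

Inequality (6) holds example by example, so it also bounds the cost of privacy on every subpopulation that the public distribution covers.

Unlabeled public data is a special case. Attaching uniformly random labels from a finite set $\mathcal Y$ to features drawn from the private marginal gives $\Lambda=|\mathcal Y|$. For finite label sets, the rate of [10] thus extends in polynomial time from generalized linear models to all convex Lipschitz losses. We use $|\mathcal Y|(n\varepsilon)^{3/2}$ public examples for this, whereas [10] uses $\tilde O(n\varepsilon)$.

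The proofs of Theorems 4.1–4.4 are in Appendix A.

## 5 Lower Bounds

A *public query* names any point of $\mathbb R^d$ and returns the values and gradients of all public losses there. Sections 5.1 and 5.2 concern *mean estimation*: $D=1$, the $n$ records lie in $\mathcal X$, and $\hat x$ is their mean. Thus $s=2/n$, and $\|x-\hat x\|^2$ is the excess empirical risk under squared loss. Proofs are in Appendix B.

### 5.1 The Factor $K$ Is a Computational Threshold

**Theorem 5.1.** *Fix $\kappa>1$ and $1\le K'<(\kappa+1)^2/(4\kappa)$. There is $c=c(\kappa,K')>0$ with the following property. Let $k\ge1/c$ be even, $d\ge k+n^2/c$, and $\delta\le c/n$. For every $(\varepsilon,\delta)$-DP mean estimation algorithm that makes at most $e^{ck}$ public queries, there are a dataset and $k$ public losses satisfying Assumptions 2 and 3 with $\mu=1$, $L=\kappa$, and $G=\kappa+1$, such that*
$$\Pr\Big[\|x-\hat x\|^2\ge K'\Gamma^2+\frac ck\Big]\ge\frac12 .$$

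The algorithm may read the private data in full, and its queries may depend on that data arbitrarily. Only its output must be private.

Once $n\varepsilon$ exceeds $k$ by a sufficient polylogarithmic factor, the additive terms in Theorems 4.2 and 4.3 are below $c/k$. In this regime, polynomially many queries attain the factor $K$. Every factor in $(1,K)$ is attainable too, but only with exponentially many queries. The gap is caused by privacy, since a non-private algorithm can return $\hat x$ without any queries.

### 5.2 The Additive Error Is Optimal

**Theorem 5.2.** *Let $n\varepsilon\ge1$ and $\delta\le\varepsilon/6$. There are at most $4n\varepsilon$ public losses, in dimension at most $2n\varepsilon$, that satisfy Assumptions 2 and 3 with $\mu=L=1$ and $G=2$ and have the following property. Every $(\varepsilon,\delta)$-DP mean estimation algorithm has a dataset with $\Gamma=0$ on which*
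$$2\,\mathbb E\max_i\,[h_i(x)-h_i(\hat x)]\ \ge\ \mathbb E\|x-\hat x\|^2\ \ge\ \frac1{28\,n\varepsilon}.$$

Here $Gs/\varepsilon=4/(n\varepsilon)$, so this matches Theorems 4.1 and 4.2 up to logarithms.

### 5.3 Private Loss Values Are Not Enough

Unlike PAZO, STEER trains on the private data once. The next theorem shows that zeroth-order access cannot replace this step.

**Theorem 5.3.** *There is a universal $c>0$ with the following property. Let $k\ge1/c$ be even, $d\ge k$, and $D=1$. Consider any algorithm, private or not, that sees the private loss only through exact values. Suppose it makes at most $cd$ private value queries and at most $e^{ck}$ queries in total. Then there are a private loss $F$, shared by all records, and $k$ public losses such that:*

- *all these losses are $1$-strongly convex and $11$-smooth, with gradient norm at most $12$ on $\mathcal X$;*
- *the minimizer $\hat x$ of $F$ lies in $\mathcal X$ and has $\Gamma=0$;*
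- *the output satisfies $\|x-\hat x\|^2\ge1/(8k)$ with probability at least $1/2$.*

For such private losses, risk minimization over $\mathcal X$ has sensitivity $24/n$. STEER therefore attains squared error $\tilde O(1/(n\varepsilon))$ on these instances in every dimension.

## 6 Conclusion and Future Work

A stable private model can be transferred to convex public losses at nearly the cost of releasing one number, by choosing the order of public gradient steps. For smooth, strongly convex public losses in high dimension, the same procedure competes with the best public mixture within the smallest factor that subexponentially many queries allow.

Our loss and distance guarantees need convex public losses, and our privacy guarantee needs a worst-case sensitivity bound. They do not cover the non-convex training studied in [3]. The computational lower bounds hold in the oracle model. Natural next questions are whether the factor $J^{3/2}$ can be removed, whether Theorem 4.4 can use fewer public examples, and whether the threshold persists for explicitly given losses.

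## References

[1] R. Bassily, A. Smith, A. Thakurta. Private empirical risk minimization: Efficient algorithms and tight error bounds. FOCS, 2014.

[2] M. Abadi et al. Deep learning with differential privacy. CCS, 2016.

[3] X. Gong, T. Li. Private zeroth-order optimization with public data. NeurIPS, 2025. arXiv:2511.10859.

[4] Y. Chen, T. Afonja, A. Thudi, N. Papernot. Differentially private mixing of public datasets improves private learning. arXiv:2610.06636, 2026.

[5] K. Chaudhuri, C. Monteleoni, A. Sarwate. Differentially private empirical risk minimization. JMLR, 2011.

[6] M. Hardt, G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. FOCS, 2010.

[7] J. Hsu, A. Roth, T. Roughgarden, J. Ullman. Privately solving linear programs. ICALP, 2014.

[8] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.

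[9] S. Shalev-Shwartz, S. Ben-David. *Understanding Machine Learning*. Cambridge University Press, 2014.

[10] E. Ullah, M. Menart, R. Bassily, C. Guzmán, R. Arora. Public-data assisted private stochastic optimization: Power and limitations. arXiv:2403.03856, 2024.

[11] A. Setlur, P. Thaker, J. Ullman. Lower bounds for public-private learning under distribution shift. arXiv:2507.17895, 2025.

[12] A. Block, M. Bun, R. Desai, A. Shetty, S. Wu. Oracle-efficient differentially private learning with public data. arXiv:2402.09483, 2024.

[13] B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, R. Meka, C. Zhang. On convex optimization with semi-sensitive features. COLT, 2024.

[14] N. Papernot, M. Abadi, Ú. Erlingsson, I. Goodfellow, K. Talwar. Semi-supervised knowledge transfer for deep learning from private training data. ICLR, 2017.

[15] A. Nikolov, K. Talwar, L. Zhang. The geometry of differential privacy: The sparse and approximate cases. STOC, 2013.

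[16] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Generalization in adaptive data analysis and holdout reuse. NeurIPS, 2015.

[17] A. Blum, M. Hardt. The Ladder: A reliable leaderboard for machine learning competitions. ICML, 2015.

[18] B. Ghazi, R. Kumar, P. Manurangsi. On avoiding the union bound when answering multiple differentially private queries. COLT, 2021.

[19] E. Gribelyuk, H. Lin, D. Woodruff, H. Yu, S. Zhou. Adversarial robustness on insertion-deletion streams. 2026.

[20] A. Cutkosky, F. Orabona. Black-box reductions for parameter-free online learning in Banach spaces. COLT, 2018.

[21] M. Bun, T. Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. TCC, 2016.

[22] N. Littlestone, M. Warmuth. Relating data compression and learnability. Manuscript, 1986.

[23] M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC, 2014.

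[24] T. Steinke, J. Ullman. Tight lower bounds for differentially private selection. FOCS, 2017.

[25] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

## Appendix A: Detailed Convergence Analysis

### A.1 Main Lemma

**Lemma A.1.** *Fix $\hat x\in\mathcal X$ and arbitrary measurable maps $g_1,\dots,g_k$ from $\mathbb R^d$ to the unit ball. Run Algorithm 1 with these maps and the parameters (3). The loop always halts. With probability at least $1-\zeta$, it makes at most $T$ updates and its final iterate satisfies*
$$\langle g_i(z),z-\hat x\rangle\le(J+2)\eta\qquad\text{for all }i .$$

*Proof.* **Step 1: every update makes progress.** An update with a violated pair $(l,i)$ gives
$$\|z_l-\eta g_i(z)-a_l\|^2\le\|z_l-a_l\|^2-2\eta^2+\eta^2=\|z_l-a_l\|^2-\eta^2 .$$
Updates at other levels leave $z_l$ unchanged, so the loop halts. At the end, $\eta^2$ times the number of level-$l$ updates is at most
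$$\|a_l\|^2-\|z_l-a_l\|^2=2\langle z_l,a_l\rangle-\|z_l\|^2 .$$

Let $\chi_0=\sigma W_0$ and $\chi_l=\sigma(W_l-W_{l-1})$ for $l\ge1$. Then $a_0=\hat x+\chi_0$, and $a_l=\chi_l$ for $l\ge1$. For a state $\mathbf z=(z_0,\dots,z_J)$, define
$$\Psi_j(\mathbf z)=\sum_{l\ge j}\Big(2\langle z_l,\chi_l\rangle-\tfrac12\|z_l\|^2\Big).$$
Let $N_j$ be the total number of updates at levels $l\ge j$. We sum the bound above over these levels, using $2\langle z_0,\hat x\rangle\le\frac12\|z_0\|^2+2D^2$ at level $0$. The final state then satisfies
$$\eta^2N_0\le\Psi_0(\mathbf z)+2D^2,\qquad \eta^2N_j\le\Psi_j(\mathbf z)\quad(j\ge1). \tag{7}$$

**Step 2: a tail bound for a fixed state.** Fix a nonrandom $\mathbf z$ and put $V=\sum_{l\ge j}\|z_l\|^2$. Set $\bar z_l=z_l$ for $j\le l\le J$ and $\bar z_l=0$ otherwise. Then
$$\sum_{l\ge j}\langle z_l,\chi_l\rangle=\sigma\sum_{l=0}^J\langle\bar z_l-\bar z_{l+1},W_l\rangle$$
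is a centered Gaussian with variance at most $4\sigma^2V$. Therefore
$$\mathbb E\exp\Big(\frac{\Psi_j(\mathbf z)}{16\sigma^2}\Big)\le\exp\Big(\frac{16\sigma^2V}{2(16\sigma^2)^2}-\frac{V}{32\sigma^2}\Big)=1 .$$
Since $\eta^2/2=16\sigma^2\ell$, Markov's inequality gives, for every $N\ge0$,
$$\Pr\Big[\Psi_j(\mathbf z)\ge\frac{\eta^2}2(N+1)\Big]\le e^{-\ell(N+1)}. \tag{8}$$
The function $\Psi_j$ involves only the $W_l$ with $l\ge j-1$. By conditioning, (8) also holds for any state that is a function of the $W_l$ with $l<j-1$.

**Step 3: replaying the run.** Fix $r\in\{0,\dots,J\}$. Call the levels below $r$ *low* and the others *high*. For a finite word $\omega$ whose letters are pairs $(l,i)$ with $l\ge r$, define a *replay* as follows. Start from the zero state and repeat:

- If a low pair is violated, perform the update that Algorithm 1 would perform.
- Otherwise, if $\omega$ has an unread letter, read the next letter $(l,i)$ and set $z_l\leftarrow z_l-\eta g_i(z)$, without any test.
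- Otherwise, stop.

The replay halts, because Step 1 bounds its number of low updates. Denote its final state by $\mathbf z^{r,\omega}$. It has two properties.

(a) The replay consults only $a_0,\dots,a_{r-1}$. Hence, for fixed $\omega$, the state $\mathbf z^{r,\omega}$ is a function of the $W_l$ with $l<r$.

(b) Algorithm 1 updates a high level only when no low pair is violated. Hence its final state is $\mathbf z^{r,\omega}$, where $\omega$ is its own list of high updates. This word has length $N_r$.

**Step 4: a union bound.** For $j=0,\dots,J$, put $r=\max(j-1,0)$. Let $E_j$ be the event that
$$\Psi_j(\mathbf z^{r,\omega})<\frac{\eta^2}2(|\omega|+1)\quad\text{for every word }\omega .$$
There are at most $(k(J+1))^N$ words of length $N$, and $k(J+1)e^{-\ell}\le1/2$. By (a) and (8),
$$\Pr[E_j^c]\le\sum_{N\ge0}(k(J+1))^Ne^{-\ell(N+1)}\le2e^{-\ell}\le\frac\zeta{J+2}.$$

Let $z^\circ$ be the sum of the components of $\mathbf z^{J,\emptyset}$, the replay with $r=J$ and the empty word. By (a), $z^\circ$ is independent of $W_J$. Let $E_*$ be the event that $\sigma\langle g_i(z^\circ),W_J\rangle\le\eta$ for all $i$. The Gaussian tail bound gives
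$$\Pr[E_*^c]\le ke^{-16\ell}\le\frac{\zeta}{J+2}.$$
Thus $E_0,\dots,E_J$ and $E_*$ all hold with probability at least $1-\zeta$. We work on this event from now on.

**Step 5: the update counts halve.** By (7), (b), and $E_0$, we have $N_0<(N_0+1)/2+2D^2/\eta^2$. Since $\eta\ge2\nu$,
$$N_0<1+\frac{4D^2}{\eta^2}\le1+\frac{D^2}{\nu^2}\le2^J .$$
The first inequality also gives $N_0\le T$.

For $j\ge1$, (7), (b), and $E_j$ give $2N_j<N_{j-1}+1$. The counts are integers, so $N_j\le N_{j-1}/2$. Hence $N_J\le2^{-J}N_0<1$, which means $N_J=0$.

By (b), the final iterate is therefore $z=z^\circ$. No pair is violated at the end, and $\sum_ja_j=\hat x+\sigma W_J$. Using $E_*$, we conclude that for every $i$,
$$\langle g_i(z),z-\hat x\rangle=\sum_{j=0}^J\langle g_i(z),z_j-a_j\rangle+\sigma\langle g_i(z),W_J\rangle\le(J+2)\eta. \qquad\blacksquare$$

### A.2 Convergence of STEER

*Proof of Theorem 4.1.* Apply Lemma A.1 to the maps (4), and let $x=\Pi_{\mathcal X}z$. Since $\|\hat x\|\le D$,
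$$\langle\mathbf n(z),z-\hat x\rangle\ge(\|z\|-D)_+=\|z-x\|.$$
Also $\langle\nabla h_i(x),z-x\rangle\ge-G\|z-x\|$. Consequently,
$$\langle\nabla h_i(x),x-\hat x\rangle\le2G\langle g_i(z),z-\hat x\rangle\le\beta .$$
The first inequality in (5) is convexity. $\blacksquare$

*Proof of Theorem 4.2.* Assume (5) and fix $w\in\Delta_k$. Put $e=x-\hat x$ and $p=x-x(w)$. Averaging (5) gives $\langle\nabla h_w(x),e\rangle\le\beta$.

The function $h_w-\frac{L+\mu}4\|\cdot\|^2$ has an $\frac{L-\mu}2$-Lipschitz gradient, and $\nabla h_w(x(w))=0$. Thus
$$\Big\|\nabla h_w(x)-\frac{L+\mu}2\,p\Big\|\le\frac{L-\mu}2\|p\| .$$
With $\varrho=(L-\mu)/(L+\mu)$, it follows that $\langle p,e\rangle\le\varrho\|p\|\|e\|+2\beta/(L+\mu)$. Hence
$$\|x(w)-\hat x\|^2=\|p-e\|^2\ge(\|p\|-\varrho\|e\|)^2+(1-\varrho^2)\|e\|^2-\frac{4\beta}{L+\mu}.$$
Now $1-\varrho^2=1/K$ and $4K/(L+\mu)=1/\mu+1/L\le2/\mu$. Dropping the square, rearranging, and minimizing over $w$ proves the first claim.

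For the second claim, take $w$ attaining $\gamma$. Strong convexity gives
$$\mu\|e\|^2\le\langle\nabla h_w(x)-\nabla h_w(\hat x),e\rangle\le\beta+\gamma\|e\|\le\beta+\frac{\gamma^2}{2\mu}+\frac\mu2\|e\|^2 . \qquad\blacksquare$$

### A.3 Convergence of ENUM

*Proof of Theorem 4.3.* We use Maurey's sampling argument. Fix $w$, draw $t$ indices i.i.d. from $w$, and let $w'$ be their empirical distribution. The vector $\nabla h_{w'}(x(w))$ is an average of $t$ independent centered vectors of norm at most $G$. By strong convexity, some outcome satisfies $\|x(w')-x(w)\|\le G/(\mu\sqrt t)$.

Gradient descent on $h_{w'}$ starts within $G/\mu$ of $x(w')$ and contracts this distance by $1-1/\kappa$ at each step. It therefore ends within $G/(\mu\sqrt t)$ of $x(w')$. Hence the candidate $x^\circ$ nearest to $\hat x$ satisfies
$$\|x^\circ-\hat x\|\le\Gamma+\frac{2G}{\mu\sqrt t}.$$

Let $b=\sqrt{2t\log(k/\zeta)}$. There are at most $k^t$ candidates. With probability at least $1-\zeta$, every candidate $x$ therefore satisfies $\langle W,x-x^\circ\rangle\le b\|x-x^\circ\|$. The output has $\|x-y\|\le\|x^\circ-y\|$, so
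$$\|x-\hat x\|^2-\|x^\circ-\hat x\|^2\le2\nu\langle W,x-x^\circ\rangle\le2\nu b\big(\|x-\hat x\|+\|x^\circ-\hat x\|\big).$$
Thus $\|x-\hat x\|\le\|x^\circ-\hat x\|+2\nu b$, which is the first claim. The second follows from $(\Gamma+A)^2\le K'\Gamma^2+\frac{K'}{K'-1}A^2$. $\blacksquare$

### A.4 Generalization to Unseen Examples

*Proof of Theorem 4.4.* We use sample compression [22]. If $k<2T$, then $\phi\ge1$ and (6) is trivial, so assume $k\ge2T$. Condition on $\hat x$, and let
$$B(x)=\{\xi:f(x;\xi)>f(\hat x;\xi)+\beta\}.$$

Every update has the form $z\leftarrow z-\eta g_i(z)$. Hence a sequence of at most $T$ indices determines a model $x$ that depends only on the examples with those indices. There are at most $(k+1)^T$ such sequences.

For a fixed sequence, at least $k/2$ examples are independent of its model. The probability that $Q(B(x))>\phi$ while none of these examples lies in $B(x)$ is at most $e^{-\phi k/2}$. The union over all sequences has probability at most $\zeta$. On the event of Theorem 4.1, the output is one of these models and no public example lies in $B(x)$. This proves (6).

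If $P\le\Lambda Q$, then (6) and the bound $|f(x;\xi)-f(\hat x;\xi)|\le2MD$ give
$$\mathbb E[F(x)-F(\hat x)]\le\beta+2MD(\Lambda\phi+2\zeta).$$
With the stated $\lambda$, (2) gives
$$\mathbb EF(\hat x)-\min_{\mathcal X}F\le\frac{3MD}{\sqrt{n\varepsilon}},\qquad \nu=4D\sqrt{\frac{\log(1/\delta)}{n\varepsilon}} .$$
Therefore $\beta=\tilde O(MD/\sqrt{n\varepsilon})$ and $T\le1+n\varepsilon$, which proves the risk bound. $\blacksquare$

## Appendix B: Proofs of the Lower Bounds

### B.1 Lemmas

The first lemma is a fingerprinting argument [23] with a beta prior, as in [24].

**Lemma B.1.** *Let $0<\alpha<1$, $p\ge360n^2/\alpha^2$, and $\delta\le\alpha/(3n)$. There is a distribution over datasets of $n$ nonnegative vectors in the unit ball of $\mathbb R^p$ with the following property. If $m$ is the dataset mean and $x$ is the output of any $(\varepsilon,\delta)$-DP algorithm, then with probability at least $0.8$,*
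$$\|m\|^2\ge\alpha/4\qquad\text{and}\qquad\|x-m\|^2\ge(1-3600\alpha)\|m\|^2 .$$

*Proof.* Draw $\theta_1,\dots,\theta_p$ i.i.d. from $\mathrm{Beta}(\alpha,1)$. Given $\theta$, draw independent $B_{ij}\sim\mathrm{Bernoulli}(\theta_j)$. Record $i$ is $B_i/\sqrt p$, so $m=\bar B/\sqrt p$ with $\bar B=\frac1n\sum_iB_i$.

The quantity $\|m\|^2$ is an average of $p$ independent variables in $[0,1]$, each with mean at least $\mathbb E\theta_j^2=\alpha/(\alpha+2)\ge\alpha/3$. By Chebyshev's inequality,
$$\Pr[\|m\|^2<\alpha/4]\le\frac{36}{p\alpha^2}\le0.1 .$$

Let $\bar x$ be the positive part of $x$ scaled to unit norm, or $0$ if that part vanishes. Since $m\ge0$, we have $\langle x,m\rangle\le\|x\|\langle\bar x,m\rangle$. Therefore
$$\|x-m\|^2\ge\|m\|^2-\langle\bar x,m\rangle^2 . \tag{9}$$

Let $\bar x^{(i)}$ be computed after resampling record $i$. Given $\theta$, it is independent of $B_i$. So $\langle\bar x^{(i)},B_i-\theta\rangle$ is centered with variance at most $1/4$, and its positive part has mean at most $1/4$. These inner products never exceed $\sqrt p$, so privacy gives
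$$\mathbb E\langle\bar x,B_i-\theta\rangle\le e^\varepsilon\,\mathbb E\langle\bar x^{(i)},B_i-\theta\rangle_++\delta\sqrt p\le1+\delta\sqrt p .$$

The posterior mean is $\mathbb E[\theta\mid B]=(\alpha\mathbf 1+n\bar B)/(n+\alpha+1)$, and $\bar x$ is independent of $\theta$ given $B$. Averaging the last display over $i$ therefore gives
$$\mathbb E\langle\bar x,(\alpha+1)\bar B-\alpha\mathbf 1\rangle\le(n+\alpha+1)(1+\delta\sqrt p).$$
Since $\langle\bar x,\bar B\rangle\ge0$ and $\langle\bar x,\mathbf 1\rangle\le\sqrt p$,
$$\mathbb E\langle\bar x,m\rangle\le\alpha+3n(p^{-1/2}+\delta)\le3\alpha .$$
By Markov's inequality, $0\le\langle\bar x,m\rangle\le30\alpha$ with probability at least $0.9$. When also $\|m\|^2\ge\alpha/4$, we get $\langle\bar x,m\rangle^2\le3600\alpha\|m\|^2$, and (9) completes the proof. $\blacksquare$

Both query lower bounds hide a random direction from the oracle, in the tradition of [25]. They use the following family of losses.

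**Lemma B.2.** *Let $q=k/2\le d$, $\kappa\ge1$, and $D=1$. Let $\mathcal C\subseteq\mathbb R^d$ be a closed convex set containing $0$. The losses*
$$h_{\pm i}(x)=\tfrac12\|x\mp e_i\|^2+\tfrac{\kappa-1}2\operatorname{dist}(x,\mathcal C)^2,\qquad i\in[q], \tag{10}$$
*satisfy Assumptions 2 and 3 with $\mu=1$, $L=\kappa$, and $G=\kappa+1$. Their mixture minimizers are exactly the points*
$$\tfrac1\kappa b+\big(1-\tfrac1\kappa\big)\Pi_{\mathcal C}b,\qquad b\in\operatorname{span}(e_1,\dots,e_q),\quad\|b\|_1\le1. \tag{11}$$
*Moreover, let $\mathcal C_0\supseteq\mathcal C$ be closed and convex. If $\Pi_{\mathcal C_0}x\in\mathcal C$, then replacing $\mathcal C$ by $\mathcal C_0$ changes no value or gradient at $x$.*

*Proof.* The function $\frac12\operatorname{dist}(\cdot,\mathcal C)^2$ is convex. Its gradient $x-\Pi_{\mathcal C}x$ is $1$-Lipschitz and has norm at most $\|x\|$. This gives the stated $\mu$, $L$, and $G$.

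A mixture has gradient $x-b+(\kappa-1)(x-\Pi_{\mathcal C}x)$, where $b$ ranges over the stated $\ell_1$ ball. The point (11) lies between $b$ and $\Pi_{\mathcal C}b$, so it has the same projection as $b$, and the gradient vanishes there. Its norm is at most $\|b\|\le1$.

Finally, $\Pi_{\mathcal C_0}x\in\mathcal C$ implies $\Pi_{\mathcal C}x=\Pi_{\mathcal C_0}x$. $\blacksquare$

### B.2 The Computational Threshold

*Proof of Theorem 5.1.* Since $K'<K$, we can fix $\alpha\in(0,1)$, depending only on $\kappa$ and $K'$, such that
$$1-3600\alpha\ge K'\big(K^{-1/2}+2\sqrt\alpha\big)^2+\alpha . \tag{12}$$
Let $q=k/2$ and $p=d-q$. Write $x=(x',x'')\in\mathbb R^q\times\mathbb R^p$, and regard both factors as subspaces of $\mathbb R^d$. Set
$$\rho=\frac1{\sqrt q},\qquad r=\frac\rho{2\sqrt\kappa},\qquad\tau=\alpha r .$$

**The instance.** For small enough $c$, Lemma B.1 applies. Draw its dataset in $\mathbb R^p$ and scale it by $r$. Write its mean as $\hat x=tv$, where $0\le t\le r$ and $v$ is a nonnegative unit vector. Independently, draw $u$ uniformly from $\{\pm q^{-1/2}\}^q$. Define
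$$\mathcal C_0=\big\{x:\ x''_j\ge2\sqrt\kappa\,(\|x'\|-\rho)_+\ \text{ for all }j\big\},$$
$$\mathcal C=\mathcal C_0\cap\big\{x:\ x''_j\ge\sqrt\kappa\,(\langle u,x'\rangle-\tau)\,v_j\ \text{ for all }j\big\}.$$
Both sets are closed, convex, and contain $0$. The public losses are (10) with the set $\mathcal C$. The *null run* is the execution on the same dataset and coins, with $\mathcal C_0$ in place of $\mathcal C$.

**A good mixture exists.** Define the angle $\vartheta$ by
$$\cos\vartheta=\frac{2\sqrt\kappa}{\kappa+1}=K^{-1/2},\qquad\sin\vartheta=\frac{\kappa-1}{\kappa+1}.$$
Put $\lambda=\sqrt\kappa\,t\sin\vartheta$ and $b=(\tau+\lambda)u$. Since $\tau+\lambda\le2\sqrt\kappa\,r=\rho$, we have $\|b\|_1\le1$.

Because $v$ is a nonnegative unit vector, $\mathcal C$ lies in the half-space $\{x:\langle v,x\rangle\ge\sqrt\kappa(\langle u,x\rangle-\tau)\}$. The projection of $b$ onto this half-space is
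$$\tau u+\frac\lambda{\kappa+1}\big(u+\sqrt\kappa\,v\big).$$
This point has $\|x'\|\le\rho$ and $x''\ge0$, and it meets the additional constraints of $\mathcal C$ with equality. It therefore belongs to $\mathcal C$ and equals $\Pi_{\mathcal C}b$. By (11), some mixture has minimizer
$$x(w)=\tau u+t\sin\vartheta\,(u\cos\vartheta+v\sin\vartheta).$$
The second term is the projection of $tv$ onto the line spanned by $u\cos\vartheta+v\sin\vartheta$, so it is at distance $t\cos\vartheta$ from $tv$. Hence
$$\Gamma\le\tau+tK^{-1/2}. \tag{13}$$

**The queries miss it.** Let $x$ be a query of the null run, and let $\pi=\Pi_{\mathcal C_0}x$. We have $\pi\in\mathcal C$ in each of two cases.

- If $\langle u,\pi'\rangle\le\tau$, the additional constraints hold because $\pi''\ge0$.
- If $\|\pi'\|\ge2\rho$, they hold because $\pi''_j\ge\sqrt\kappa\|\pi'\|$ and $0\le v_j\le1$.

The null run is independent of $u$. By Hoeffding's inequality, both cases fail with probability at most
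$$\exp\Big(-\frac{q\tau^2}{8\rho^2}\Big)=\exp\Big(-\frac{\alpha^2k}{64\kappa}\Big).$$
For small enough $c$ and $k\ge1/c$, the union over $e^{ck}$ queries has probability at most $0.1$. Outside this event, Lemma B.2 and induction on the queries show that the true run equals the null run.

**The null run fails.** The null losses are fixed, so the null run is an $(\varepsilon,\delta)$-DP algorithm of the dataset alone. Apply Lemma B.1 to $x''/r$, where $x$ now denotes its output. With probability at least $0.8$,
$$t^2\ge\alpha r^2/4\qquad\text{and}\qquad\|x-\hat x\|^2\ge(1-3600\alpha)t^2 .$$
The first inequality gives $\tau\le2\sqrt\alpha\,t$. Combining it with (12), (13), and $r^2=1/(2\kappa k)$ yields
$$\|x-\hat x\|^2\ge K'\Gamma^2+\alpha t^2\ge K'\Gamma^2+\frac{\alpha^2}{8\kappa k}.$$
The true run satisfies this with probability at least $0.7$. By averaging, the same holds for some fixed dataset and some fixed $u$. $\blacksquare$

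### B.3 Optimality of the Additive Error

*Proof of Theorem 5.2.* Let $r=\lfloor1/\varepsilon\rfloor$ and $q=\lfloor n/r\rfloor$. Then $r\ge1/(2\varepsilon)$, $qr\ge n/2$, and $q\le2n\varepsilon$. Use the losses $h_{\pm i}=\frac12\|x\mp e_i\|^2$ on $\mathbb R^q$.

For uniform $b\in\{\pm1\}^q$, let the dataset contain $r$ copies of $b_ie_i$ for each $i$, padded with zeros. Its mean $\hat x=rb/n$ lies in the unit $\ell_1$ ball, so $\hat x=x(w)$ for some $w$. Thus $\Gamma=0$ and
$$\max_i\,[h_i(x)-h_i(\hat x)]\ge h_w(x)-h_w(\hat x)=\tfrac12\|x-\hat x\|^2 .$$

Flipping $b_i$ changes $r$ records. By group privacy, the two output laws are $(1,e/6)$-indistinguishable. Any guess of $b_i$ is therefore wrong with probability at least $(1-e/6)/(1+e)>1/7$.

Guess $b_i$ by the sign of $x_i$. A wrong guess implies $|x_i-\hat x_i|\ge r/n$. Averaged over $b$,
$$\mathbb E\|x-\hat x\|^2\ge\frac{qr^2}{7n^2}\ge\frac1{28\,n\varepsilon},$$
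so some $b$ attains this bound. $\blacksquare$

### B.4 The Zeroth-Order Lower Bound

*Proof of Theorem 5.3.* Let $q=k/2$, $p=d-q\ge d/2$, and $t=1/(4\sqrt q)$. Draw $u$ uniformly from $\{\pm q^{-1/2}\}^q$, and independently draw $v$ uniformly from the unit sphere of the complementary space $\mathbb R^p$. Let $\mathcal C_0$ be the ball of radius $2t$ about the origin, and put
$$\mathcal C_1=\mathcal C_0\cap\{x:\langle3u-v,x\rangle\le t\},\qquad\mathcal C_2=\mathcal C_0\cap\{x:\langle3v-u,x\rangle\le t\}.$$
The public losses are (10) with $\kappa=11$ and the set $\mathcal C_1$. The private loss is
$$F(x)=\tfrac12\|x-4tv\|^2+5\operatorname{dist}(x,\mathcal C_2)^2 .$$
The convexity, smoothness, and gradient bounds follow as in Lemma B.2.

**The optimum is a mixture minimizer.** Let $x^*=t(u+v)$. Its projection onto the half-space defining $\mathcal C_1$ is $x^*-\frac t{10}(3u-v)$. This point has norm below $2t$, so it equals $\Pi_{\mathcal C_1}x^*$. The vector $b=4tu$ has $\|b\|_1=1$, and the gradient of the corresponding mixture at $x^*$ is
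$$t(u+v)-4tu+t(3u-v)=0 .$$
By symmetry, $\nabla F(x^*)=0$. Hence $\hat x=x^*$ and $\Gamma=0$.

**The null run.** Consider the execution in which both $\mathcal C_1$ and $\mathcal C_2$ are replaced by $\mathcal C_0$. It is independent of $u$. It depends on $v$ only through the numbers $\langle v,x\rangle$ at its at most $m=\lfloor cd\rfloor$ private queries.

Orthonormalize the $\mathbb R^p$-components of these queries in order, pad them to exactly $m$ directions, and let $E$ be their span. Rotation invariance and induction give two facts:

- The coordinates of $v$ along these directions are distributed as the first $m$ coordinates of a uniform unit vector.
- Given these coordinates and the algorithm's coins, the null run is determined, and $v-\Pi_Ev$ is uniform on a sphere of radius at most $1$ in a space of dimension $p-m$.

The first fact gives $\Pr[\|\Pi_Ev\|>1/16]\le256m/p$. Now let $x$ be any query or the output of the null run. The second fact and the spherical cap bound give
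$$\Pr\big[|\langle v-\Pi_Ev,x\rangle|>\|x\|/16\big]\le2e^{-(p-m)/512}.$$
Hoeffding's inequality gives
$$\Pr\big[|\langle u,x\rangle|>\|x\|/8\big]\le2e^{-q/128}.$$
Take a union bound over the at most $e^{ck}+1$ such points. For small enough $c$ and $k\ge1/c$, with probability at least $1/2$ all of them satisfy
$$|\langle u,x\rangle|\le\|x\|/8\qquad\text{and}\qquad|\langle v,x\rangle|\le\|x\|/8. \tag{14}$$

**The true run agrees and fails.** The point $\Pi_{\mathcal C_0}x$ is a multiple of $x$ with norm at most $2t$. Under (14), it therefore lies in $\mathcal C_1\cap\mathcal C_2$. As in Lemma B.2, every oracle answer is unchanged, so the true run equals the null run. By (14), its output satisfies
$$\|x-x^*\|^2\ge\|x\|^2-\frac t2\|x\|+2t^2\ge t^2=\frac1{8k}.$$
Averaging over $u$ and $v$ gives a fixed instance on which this holds with probability at least $1/2$. $\blacksquare$
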